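# A Sharp Drift Threshold for Sequential Procrustes–Wasserstein Alignment of Tissue Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial transcriptomics series is often placed in a common frame by aligning each section with its predecessor and composing the poses. Sections are finite samples, so every pose carries an error. We determine how these errors accumulate under exact, unregularized, balanced transport alignment. Our model has $K+1$ planar sections in unknown frames, each with $n$ independent cells. Position and expression have total dimension $d\ge3$. Their joint density evolves smoothly, has no rotational symmetry, and is positive on a smooth, convex, rotation-invariant domain. As $n,K\to\infty$, the composed rotation converges to that of the horizontal lift of the tissue if and only if $K=o(n^{1+2/d})$. At this threshold the error is asymptotically a time-changed Brownian motion, and beyond it the final orientation is asymptotically uniform. The proof expands the angle fitted to two samples of one tissue. Its leading term cancels along the series, and a remainder of exact order $n^{-1/2-1/d}$ accumulates. For $K\ge n$, the accumulated variance can be estimated by aligning triples of sections.

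## 1 Introduction

Spatial transcriptomics observes a changing tissue through separate sections, each with its own cells and its own coordinate frame. Statements about migration or growth depend on how those frames are related. A standard approach matches the cells of consecutive sections by optimal transport (OT), fits a rigid pose, and composes the poses along the series (Zeira et al., 2022).

Wang et al. (2026) gave this procedure a dynamical meaning. They showed that joint optimization of pose and unbalanced correspondence produces a *horizontal* path, which has no net translation or rotation at any moment, and that such paths concatenate. Their guarantees treat the snapshots as exact. They leave open whether the path built from sampled cells approaches the horizontal path of the tissue itself.

Two difficulties arise. The optimal matching of $n$ cells moves each by about $n^{-1/d}$ even when the tissue has not changed, and this matching jumps as the pose varies. Small pose errors can also add up over many sections. A horizontal projector cannot remove the resulting rotation, because every fitted segment is already horizontal.

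We resolve this question for balanced transport with equal cell counts, under the smoothness, support and asymmetry conditions of Assumption A. There are three main results.

- For two samples of one tissue, the fitted angle is a difference of two sample means plus a remainder of exact order $n^{-1/2-1/d}$, in every dimension $d\ge3$ (Theorem 2).
- For an evolving tissue observed at $K+1$ times, with $n,K\to\infty$, composing the poses is consistent exactly when $K=o(n^{1+2/d})$. We identify the limit at and above the threshold (Theorem 3).
- For $K\ge n$, the failure of three consecutive alignments to close up gives an asymptotically exact error bar for the drift (Corollary 4).

## 2 Related work

**Transport up to rigid motion.** Toukam et al. (2026) derive the Procrustes–Wasserstein distance from an action that ignores rigid motion, and Wang et al. (2026) add growth and molecular state. Pal et al. (2025) study the alignment problem between measures. Even et al. (2024) analyze a planted model in which the clouds are noisy copies of the same points. Our clouds are independent, so there is no true correspondence to recover.

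**Rotation from changes of shape.** A deformable body can turn while its angular momentum stays zero (Guichardet, 1984), and irregular deformations can make its orientation diffuse (Katz and Efrati, 2019). Abdelgalil and Georgiou (2024) study the holonomy of transport between Gaussian laws. The drift below is this geometric effect, driven by sampling noise. We know of no earlier result that gives its size for empirical transport.

**Fluctuations of random matchings.** Gaussian limits in dimensions two and three are known for the averaged semi-discrete displacement (Goldman and Huesmann, 2022) and for functionals of empirical transport maps (Kono, 2026). Feng and Mordant (2026) and Feng (2026) treat the semi-discrete cost. We need the two-sample plan below the $n^{-1/2}$ scale and at a pose selected by the data.

Our starting point is the theorem of Xu (2026) that the leave-one-out cells of an optimal assignment have Dirichlet masses. Lemma 5 is a tilted form of that theorem. Its proof uses the spanning-tree structure of assignments (Caracciolo et al., 2026) and a change of variables of the kind used by Mordant (2026). The variance inequality in Lemma A.1 adapts an idea of Delalande and Mérigot (2023).

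## 3 Sampled tissues in unknown frames

### 3.1 Evolving densities and their sections

A cell state is a point $x\in\mathbb R^d$. Its first two coordinates are position and the others are molecular features. The matrix $J$ turns the position by a right angle and sets the features to zero. Thus $R_\theta=e^{\theta J}$ rotates position only, and $P=-J^2$ projects onto position. We write $\mu(f)=\int f\,d\mu$, and $\mu_X$ denotes the empirical measure of a sample $X$.

**Assumption A.** The dimension satisfies $d\ge3$. The set $\Omega\subset\mathbb R^d$ is a compact convex body with smooth boundary, and $R_\theta\Omega=\Omega$ for all $\theta$. The probability densities $\rho_t(x)$ are smooth and positive on $[0,1]\times\Omega$. No $\rho_t$ is invariant under a nontrivial $R_\theta$.

This assumption holds throughout, and constants may depend on $d$, $\Omega$ and $(\rho_t)$. Put $t_k=k/K$. Section $k$ is an i.i.d. sample $X^k$ of size $n$ from $\rho_{t_k}$, independent of the other sections. It is recorded after an arbitrary unknown motion $g_k\in\mathrm{SE}(2)$. Two scales recur:
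$$\ell=n^{-1/d},\qquad \varepsilon=n^{-1/2-1/d}.$$

### 3.2 The horizontal angle

Given a density $\rho$ and a smooth vector field $B$, let $\mathcal NB$ solve the Neumann problem
$$\int (B-\nabla\mathcal NB)\cdot\nabla g\,d\rho=0\quad\text{for all Lipschitz }g,\qquad \rho(\mathcal NB)=0.\tag{1}$$
For $\rho=\rho_t$ with mean $m_t$, we split the rotation field about the centroid and define
$$\xi_t=J(x-m_t)=\nabla\psi_t+w_t,\qquad \psi_t=\mathcal N\xi_t,\qquad I_t=\rho_t(|\nabla\psi_t|^2),\qquad\beta_t=\psi_t/I_t.$$
The gradient part changes the density. The part $w_t$ circulates cells and leaves the density unchanged. We call a path of densities horizontal if its least-action velocity has zero spatial linear and angular momentum.

**Proposition 1 (Horizontal angle).** *For every $t$ we have $I_t>0$, $w_t\not\equiv0$ and $\rho_t(\nabla\psi_t\cdot Jx)=I_t$. Center the positions of $\rho_t$ and rotate them by a differentiable angle $\Theta(t)$ with $\Theta(0)=0$. The resulting path is horizontal if and only if*
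$$\dot\Theta(t)=-\int\beta_t\,\partial_t\rho_t\,dx.\tag{2}$$

From now on $\Theta$ denotes this solution. It is the orientation of the horizontal lift.

### 3.3 Composing endpoint alignments

For two samples $X,Y$ of size $n\ge2$, optimizing the spatial translation and the matching leaves
$$F(\theta)=\min_{\pi\in S_n}F_\pi(\theta),\qquad F_\pi(\theta)=\frac1{2n}\sum_i|X_i-R_\theta Y_{\pi(i)}|^2-\frac12|P(\bar X-R_\theta\bar Y)|^2.\tag{3}$$
This is the balanced limit of the joint alignment problem of Wang et al. (2026). Let $\hat\theta(X,Y)\in(-\pi,\pi]$ minimize $F$. Almost surely it is unique and changes sign when the samples are exchanged (Appendix A.5).

We call $\theta$ *stationary* if some matching that is optimal at $\theta$ has $F_\pi'(\theta)=0$. Local minima and fixed points of alternating minimization are stationary.

The fitted pose is equivariant, so the intermediate frames $g_k$ cancel on composition. The angle between registered section $k$ and the horizontal lift, both placed in the frame of section $0$, is
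$$e_k=\sum_{j=1}^k\hat\theta(X^{j-1},X^j)-\Theta(t_k).$$
We call $e_k$ the drift. The fitted translations simply keep all spatial centroids equal.

## 4 Drift of the composed pose

### 4.1 One pair of sections

**Theorem 2 (Second-order expansion of the angle).** *Under Assumption A, let $X,Y$ be independent $n$-samples from $\rho_t$, and write*
$$\hat\theta(X,Y)=\theta_0+r,\qquad\theta_0=\mu_X(\beta_t)-\mu_Y(\beta_t).$$
*There are $c,\theta_*>0$ such that the following hold for every $p\ge2$ and all large $n$, uniformly in $t$.*

1. *$c\varepsilon\le\|r\|_p\le C_p\varepsilon$.*
2. *$\|\mathbb E[r\mid X]\|_2=\|\mathbb E[r\mid Y]\|_2\le C\varepsilon n^{-c}$.*
3. *$\|r_*\|_p\le C_p\varepsilon$, where $r_*$ is the supremum of $|\theta-\theta_0|$ over stationary $\theta\in[-\theta_*,\theta_*]$.*

In particular, $\sqrt n\,\hat\theta$ converges to $N(0,2\rho_t(\beta_t^2))$. Independent errors of this size would destroy the frame after about $n$ sections. However, each section enters two consecutive terms $\theta_0$ with opposite signs. Part 2 shows that the remainder has no such cancellation. Part 3 shows that all stationary angles in a fixed neighborhood agree to order $\varepsilon$.

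### 4.2 A series of sections

Let $\sigma_n^2(t)=\mathbb Er^2$ in Theorem 2, and put $V_k=\sum_{j<k}\sigma_n^2(t_j)$. Then $V_k\asymp k\,n^{-1-2/d}$.

**Theorem 3 (Sharp drift threshold).** *Under Assumption A, the following hold.*

1. *For every $\alpha>0$, all large $n$ and all $K\ge1$,*
$$\Big\|\max_{k\le K}|e_k|\Big\|_2\le C_\alpha\Big(K^{-1}+n^{\alpha-1/d}+\sqrt{K/n^{1+2/d}}\Big).$$
2. *If $n\to\infty$ and $K\ge n$, the linear interpolation of the points $(V_k/V_K,\ e_k/\sqrt{V_K})$ converges in law in $C[0,1]$ to standard Brownian motion.*
3. *If $n\to\infty$ and $K/n^{1+2/d}\to\infty$, then $e_K$ modulo $2\pi$ converges in law to the uniform distribution.*

*Consequently, as $n,K\to\infty$, $e_K\to0$ modulo $2\pi$ in probability if and only if $K=o(n^{1+2/d})$.*

The procedure therefore tolerates more sections than there are cells per section. Beyond the threshold it loses the orientation, although each pairwise pose remains consistent.

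### 4.3 Measuring the drift

Let $H_k\in(-\pi,\pi]$ be the closure error
$$H_k=\hat\theta(X^{k-1},X^k)+\hat\theta(X^k,X^{k+1})+\hat\theta(X^{k+1},X^{k-1})\pmod{2\pi}.$$
The unknown frames cancel around a loop, so $H_k$ can be computed from the recorded sections.

**Corollary 4 (An error bar from triangles).** *Under Assumption A, let $n\to\infty$ with $K\ge n$, and put $\hat V=\frac13\sum_{k=1}^{K-1}H_k^2$. Then $\hat V/V_K\to1$ in probability, and $e_K/\sqrt{\hat V}$ converges in law to $N(0,1)$.*

## 5 From matchings to poses

This section states the three ingredients of the proof. Let $\mathcal R$ be the convex hull of all rotated copies of the $\rho_t$. These densities are uniformly bounded below and uniformly smooth.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-p})$ for every $p$. We write $A\prec a$, or $A=O_\prec(a)$, if $|A|\le n^\alpha a$ w.o.p. for every $\alpha>0$. All such bounds are uniform in the deterministic parameters.

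### 5.1 A semi-discrete companion of the matching

Fix $\rho\in\mathcal R$ and distinct targets $y_1,\dots,y_n\in\Omega$. For $v\in\mathbb R^n$, let $\Omega_j(v)$ be the set of $x\in\Omega$ at which $j$ maximizes $x\cdot y_j-v_j$. For smooth $f$ on $\Omega^2$, put
$$M_j^f(v)=\int_{\Omega_j(v)}e^{f(x,y_j)}d\rho,\qquad\lambda_f=\sum_jM^f_j,\qquad D^f=M^f/\lambda_f.$$
Let $X$ be an $n$-sample from $\rho$, and let $\gamma=\frac1n\sum_i\delta_{(X_i,y_{\pi(i)})}$ be its optimal matching to the targets. Let $-\hat v_j$ be the largest sum of inner products in a matching of $X_1,\dots,X_{n-1}$ to the targets other than $y_j$. Write $\mathrm{Dir}$ for the uniform law on the simplex.

**Lemma 5 (Tilted Dirichlet identity).** *For every smooth $f$ and measurable $g\ge0$,*
$$\mathbb E\big[e^{n\gamma(f)}\lambda_f(\hat v)^{-n}g(D^f(\hat v))\big]=\int g\,d\,\mathrm{Dir}.\tag{4}$$

Put $D=D^0(\hat v)$ and $\nu_D=\sum_jD_j\delta_{y_j}$. The map $T$ that sends $\Omega_j(\hat v)$ to $y_j$ is the gradient of a convex function. Hence $\Gamma=(\mathrm{id},T)_\#\rho$ is the optimal plan from $\rho$ to $\nu_D$. Define
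$$W=W_2(\rho,\nu_D),\qquad \kappa=\sup_{\|a\|_{C^d}\le1}|(\nu_D-\rho)(a)|.$$
The matching sends $X_n$ to $TX_n$, so exchangeability gives $\mathbb E\gamma(f)=\mathbb E\Gamma(f)$, as in Xu (2026). If $|f|\le1$, then $\log\Gamma(e^f)\le\Gamma(f)+\Gamma(f^2)$, and (4) gives
$$\mathbb E\exp\{n(\gamma-\Gamma)(f)-n\Gamma(f^2)\}\le1.\tag{5}$$

### 5.2 Quadratic statistics

Call a smooth function $Q(x,y)$ *quadratic* if it vanishes on the diagonal together with its gradient. Let $b_Q$ be the mean of $\gamma(Q)$ when both samples come from $\rho$. Constants below depend on $Q$ through finitely many derivatives. Put $c_0=1/(2d(d+1)(d+2))$.

**Proposition 6 (Concentration).** *Let the targets be an independent $n$-sample $Y$ from $\rho'\in\mathcal R$, with $\|\rho-\rho'\|_\infty\le h$. Then $W\le C(\ell+h)$ w.o.p. and $\kappa\prec n^{-1/2}+h$. A smooth $f$ that vanishes on the diagonal satisfies $(\gamma-\Gamma)(f)\prec(\ell+h)n^{-1/2}$. For quadratic $Q$ we have $|b_Q|\le C\ell^2$ and*
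$$|\gamma(Q)-b_Q|+|\Gamma(Q)-b_Q|\prec(n^{-1/2}+h)(\ell+h).$$
*If $h\le n^{-2/5}$, the last factor improves to $\ell n^{-c_0}$.*

The improvement makes the fluctuations of Taylor remainders negligible at scale $\varepsilon$.

### 5.3 The torque near its zero

Take $\rho=\rho_t$ and drop the subscript $t$. Let $\gamma_\theta,\Gamma_\theta$ be the plans for the targets $R_\theta Y_j$. Define
$$f_1=\psi(y)-\psi(x),\qquad f_2=w(x)\cdot(y-x),\qquad Q_a=\nabla a(x)\cdot(y-x)-a(y)+a(x).$$
Then $\xi(x)\cdot(y-x)=f_1+f_2+Q_\psi$. Differentiating (3) gives, almost surely for each $\theta$,
$$F'(\theta)=L(\theta)+Z(\theta)+\gamma_\theta(Q_\psi)-J(\bar X-m)\cdot(R_\theta\bar Y-m),\tag{6}$$
where $L=\gamma_\theta(f_1)=\mu_Y(\psi\circ R_\theta)-\mu_X(\psi)$ and $Z=\gamma_\theta(f_2)$.

At the optimal angle, $L$ is of order $\varepsilon$, far below its standard deviation. We therefore need the law of $Z$ on a rare event. Since $Tx-x$ is a gradient, (1) gives $\Gamma_\theta(f_2)=0$. Put
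$$\Lambda=\Gamma_\theta(f_1),\qquad\Delta=(\gamma_\theta-\Gamma_\theta)(f_1,f_2)=(L-\Lambda,Z).$$
Let $\mathcal I=\{|\theta|\le n^{-1/2+c_0/4}\}$, and let $G_\theta$ be the event $W\le C_0\ell$, for a sufficiently large constant $C_0$. When both samples come from $\rho$, define a measure on pairs $(x,z)\in\mathbb R\times\mathbb R^2$ by
$$\Pi_n(\cdot)=\frac I\varepsilon\int_{\mathcal I}\mathbb P\big\{(\Lambda(\theta),\Delta(\theta))/\varepsilon\in\cdot\,,\ G_\theta\big\}\,d\theta.$$

**Proposition 7 (Local limit).** *The matrices $\Sigma_n=\ell^{-2}(b_{f_if_j})_{i,j\le2}$ are bounded, and $(\Sigma_n)_{22}\ge c$ for large $n$. For each fixed $s\in\mathbb R^2$ and bounded interval $A$,*
$$\int 1_A(x)e^{s\cdot z}d\Pi_n=|A|\,e^{s^\top\Sigma_ns/2}+o(1).$$
*Moreover, for large $n$, $\int1_{\{|x|\le M\}}e^{s\cdot z}d\Pi_n\le C_sM$ for all $M\ge1$. These statements are uniform in $t$.*

Thus the circulation $Z$ keeps its Gaussian size $\varepsilon$ even where $L$ nearly vanishes. Semiconcavity of $F$ transfers this fact to the minimizer.

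## 6 Discussion and conclusion

Under Assumption A, sequential balanced alignment recovers the horizontal orientation as the series is refined, up to the scale of $n^{1+2/d}$ sections. The drift beyond that scale comes from circulation in the sampled matchings, which a smooth change of density does not reveal.

**Limitations.** The proof uses the assignment structure, so it does not cover unequal cell counts or a finite Wasserstein–Fisher–Rao growth penalty. Purely spatial data ($d=2$) and moving supports are also excluded. We determine $\sigma_n^2$ up to constants and estimate its sum from data, but we do not identify a limit of $\sigma_n^2/\varepsilon^2$. The term $n^{\alpha-1/d}$ in Theorem 3 is only an upper bound. Series with a few sections lie far below the threshold, and the first two terms of that bound then dominate.

## AI Use Statement

An AI system wrote this paper and its proofs. No numerical experiments or formal verification were carried out.

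## Reproducibility Statement

Appendix A proves all results and identifies the published tools that they use.

## A Proofs and supplementary results

Rescale so that $\Omega$ has diameter one, and take $n$ large. For a bounded variable $A$ and $a\ge n^{-C}$, the relation $A\prec a$ is equivalent to $\|A\|_p\le C_{p,\alpha}n^\alpha a$ for all $p,\alpha$. By Schauder theory, $\mathcal N$ is bounded from $C^{k,1/2}$ to $C^{k+1,1/2}$ for $k\ge1$, uniformly over $\mathcal R$.

We use three standard bounds for $\rho,\rho'\in\mathcal R$ and an $n$-sample $X$ from $\rho$:
$$W_2(\rho,\rho')\le C\|\rho-\rho'\|_\infty,\qquad\mathbb EW_2^2(\mu_X,\rho)\le C\ell^2,\qquad W_2(\mu_X,\rho)\le C\ell\ \text{ w.o.p.}\tag{7}$$
The first is the Benamou–Brenier bound along the linear interpolation. For the second, Goldman and Trevisan (2022, Theorem 1.1 and Remark 1.2) bound the expected squared distance between two uniform samples on a convex body by $C\ell^2$ when $d\ge3$. Jensen's inequality gives the one-sample bound, and Moser's flow makes every $\rho\in\mathcal R$ a uniformly Lipschitz image of the uniform law. For the third, $W_2(\mu_X,\rho)$ is $n^{-1/2}$-Lipschitz in $X$. The tensorized Poincaré inequality gives exponential concentration at that scale (Ledoux, 2001), and $n^{-1/2}\le\ell n^{-1/6}$.

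Since $Tx-x$ is a gradient, (1) also gives, for every smooth field $B$,
$$\int B\cdot(Tx-x)\,d\rho=(\nu_D-\rho)(\mathcal NB)+\Gamma(Q_{\mathcal NB}).\tag{8}$$

### A.1 Proof of Proposition 1

Linear test functions in (1) give $\rho(w)=0$. Since $\rho(\xi)=0$, also $\rho(\nabla\psi)=0$. Hence $\rho(\nabla\psi\cdot Jx)=\rho(\nabla\psi\cdot\xi)=I$. The field $\xi$ is not a gradient, so $w\not\equiv0$.

By (1), $\operatorname{div}(\rho w)=0$ and $w$ is tangent to $\partial\Omega$. Its flow therefore preserves $\Omega$ and $\rho$. If $I=0$, this flow is rotation about $Pm$. The spatial centroid of $\Omega$ is zero, so $Pm=0$, contrary to Assumption A.

Let $\nabla\phi$ be the least-action velocity of $\rho_t$, so that $\rho(\nabla\phi\cdot\nabla g)=\int g\,\partial_t\rho$. Pulled back to $\Omega$, the centered and rotated path has velocity $\nabla\phi-P\dot m+\dot\Theta\xi$. Its least-action velocity is the gradient part, $\nabla\phi-P\dot m+\dot\Theta\nabla\psi$. This has zero spatial mean, and its inner product with $\xi$ is $\int\psi\,\partial_t\rho+I\dot\Theta$. This proves (2). ∎

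### A.2 Proof of Lemma 5

Normalize $v_n=0$. Let $\mathcal V$ be the set of $v$ for which all cells have positive volume, and write $\Omega_{jk}=\Omega_j\cap\Omega_k$.

*A spanning tree.* Transport mass $n$ from each of $X_1,\dots,X_{n-1}$ to mass $n-1$ at each target. Let $v$ be an optimal dual vector, and join $X_i$ to $y_j$ when $X_i\in\Omega_j(v)$. This graph supports an optimal plan, so it is connected because $\gcd(n,n-1)=1$. A cycle would impose one of finitely many nontrivial linear equations on $X$. Almost surely the graph is thus a tree with $2n-2$ edges.

Every $X_i$ needs at least two neighbors, so it has exactly two. The $X_i$ therefore label the edges of a spanning tree on the targets. Each is an interior point of $\Omega$ lying in exactly two cells, which shows that $v\in\mathcal V$.

Conversely, suppose that the $X_i$ lie on the faces $\Omega_{jk}(v)$ of a labelled spanning tree. Choose a root $o$, and match each $X_i$ to the endpoint of its edge farther from $o$. By duality this is an optimal matching that omits $y_o$. Its value is
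$$\sum_{i<n}\max_j(X_i\cdot y_j-v_j)+\sum_{j\ne o}v_j.$$
Thus $v=\hat v$ up to a constant, and the labelled tree is almost surely unique. The full optimal matching is obtained by taking the root with $X_n\in\Omega_o(v)$.

*Changing variables.* Put
$$c_{jk}=\frac1{|y_j-y_k|}\int_{\Omega_{jk}}e^{f(x,y_j)}\rho\,d\mathcal H^{d-1},\qquad A_o=\sum_{\mathcal T\to o}\ \prod_{(j\to k)\in\mathcal T}c_{jk},$$
where the sum runs over spanning trees directed toward $o$. For a fixed labelled tree, the edge differences $v_j-v_k=X_i\cdot(y_j-y_k)$ are coordinates for $v$ with Jacobian one. Integrate each $X_i$ over its face, and sum over roots, trees and the $(n-1)!$ labellings. For measurable $\Phi\ge0$ this gives
$$\mathbb E[e^{n\gamma(f)}\Phi(\hat v)]=(n-1)!\int_{\mathcal V}\Phi(v)\sum_oM_o^f(v)A_o(v)\,dv.\tag{9}$$

*The Jacobian.* On $\mathcal V$, the map $M^f$ is $C^1$, with $\partial_kM_j^f=c_{jk}$ for $k\ne j$ and zero row sums. This is the usual formula for cell masses (Kitagawa et al., 2019), applied to each density $e^{f(\cdot,y_j)}\rho$.

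By the directed matrix-tree theorem, every cofactor in row $o$ of $-(\partial_kM_j^f)_{j,k\le n}$ equals $A_o$. Expanding along the last column,
$$|\det[\partial_1M^f,\dots,\partial_{n-1}M^f,M^f]|=\sum_oM_o^fA_o.$$
Substituting $M^f=\lambda_fD^f$ shows that $v\mapsto(D^f_1,\dots,D^f_{n-1})$ has Jacobian $\lambda_f^{-n}\sum_oM_o^fA_o$. It is positive, because the graph of cells sharing a face is connected.

The set $\mathcal V$ is bounded and open. It is convex because the inequalities defining a cell are jointly linear in $(x,v)$. Some cell mass vanishes at each of its boundary points. Hence $D^f$ is a proper local diffeomorphism from $\mathcal V$ to the open simplex, and so a diffeomorphism. Since $\mathrm{Dir}$ has density $(n-1)!$, taking $\Phi=\lambda_f^{-n}g(D^f)$ in (9) proves (4). ∎

### A.3 Stability of semi-discrete statistics

For fixed targets, the diffeomorphism $D^0$ makes $\Gamma$, $W$ and $\kappa$ functions of $D$. Let $\eta=\max_j\max_{x\in\Omega_j}|y_j-x|$. We identify a vector $u\in\mathbb R^n$ with the function equal to $u_j$ on $\Omega_j$.

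**Lemma A.1.** *We have $\eta\le CW^{2/(d+2)}$. For quadratic $Q$, let $u$ be the gradient of $D\mapsto\Gamma(Q)$, normalized by $\rho(u)=0$. Then*
$$\|u\|_{L^2(\rho)}\le CW,\qquad\|u\|_{L^2(\rho)}\le C\{sW+s^{-2d-1}(\eta W+\kappa)\}\quad(\eta\le s\le1).$$
*In particular, $W$ is a $C$-Lipschitz function of $(\sqrt{D_j})_j$.*

*Proof. The largest displacement.* Let $x_0\in\Omega_j$ attain $\eta$, and put $z=(x_0+y_j)/2$. Monotonicity of $T$ gives
$$(Tx-x)\cdot(x-x_0)\ge(y_j-x)\cdot(x-x_0)=\eta^2/4-|x-z|^2.$$
Thus $|Tx-x|\ge\eta/4$ on the points of $\Omega$ within $\eta/4$ of $z$. These have mass at least $c\eta^d$, so $W^2\ge c\eta^{d+2}$.

*Energy.* For a function $q$ that is smooth on each cell, let $[q]$ be its jump from $\Omega_j$ to $\Omega_k$. Face integrals below are with respect to $\mathcal H^{d-1}$. Define
$$\mathcal E(q,q')=\sum_{j<k}\int_{\Omega_{jk}}\frac{[q][q']\,\rho}{|y_j-y_k|},\qquad \mathcal E(q)=\mathcal E(q,q).$$
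Take $q(x)=Q(x,Tx)$. A variation $\dot v$ changes $\Gamma(Q)$ at rate $-\mathcal E(q,\dot v)$, while $\sum_ju_j\dot D_j=-\mathcal E(u,\dot v)$. Hence
$$\mathcal E(q-u,\dot v)=0\quad\text{for all }\dot v\in\mathbb R^n,\tag{10}$$
and $\mathcal E(u)+\mathcal E(q-u)=\mathcal E(q)$.

With $\mathbf n_{jk}=(y_k-y_j)/|y_k-y_j|$, the divergence theorem for a cellwise smooth field reads
$$\sum_{j<k}\int_{\Omega_{jk}}[B]\cdot\mathbf n_{jk}=\int_{\partial\Omega}B\cdot\mathbf n-\sum_j\int_{\Omega_j}\operatorname{div}B.\tag{11}$$
Apply it to $Tx-x$ and to $|Tx-x|^2(Tx-x)$. Both boundary terms are nonpositive by convexity. Using $(|a|^2a-|b|^2b)\cdot(a-b)\ge\frac12(|a|^2+|b|^2)|a-b|^2$, we obtain
$$\sum_{j<k}\int_{\Omega_{jk}}|y_j-y_k|\le C,\qquad\sum_{j<k}\int_{\Omega_{jk}}|y_j-y_k|\big(|y_j-x|^2+|y_k-x|^2\big)\le CW^2.$$
Since $|\nabla_yQ|\le C|y-x|$, the second bound gives $\mathcal E(q)\le CW^2$. The first bound and Cauchy–Schwarz then give
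$$\mathcal E(u)\le CW^2,\qquad\sum_{j<k}\int_{\Omega_{jk}}|[q-u]|\le CW.\tag{12}$$

*A local Poincaré inequality.* Let $z\in\Omega$ and $\eta\le s\le1$, and let $U$ be the set of points of $\Omega$ within $2s$ of $z$. By Prékopa's theorem,
$$a\mapsto\log\int_U\exp\Big\{-s^{-2}\max_j\big(x\cdot(y_j-z)-v_j-au_j\big)\Big\}dx$$
is concave. Its second derivative at zero is $s^{-4}\operatorname{Var}(u)-s^{-2}\mathcal E(u)$, where both terms use the normalized integrand on $U$ in place of $\rho$. The exponent has gradient at most $3/s$, so the integrand varies by a bounded factor. Therefore
$$\min_b\int_U(u-b)^2d\rho\le Cs^2\mathcal E_U(u),\tag{13}$$
where $\mathcal E_U$ counts only the parts of faces inside $U$.

Taking $s=1$ proves $\|u\|_{L^2(\rho)}\le CW$. In the coordinates $\sqrt D$ on the sphere, the gradient of $\Gamma(Q)$ has norm $2\|u\|_{L^2(\rho)}$. The choice $Q=|y-x|^2$ gives the Lipschitz bound for $W$.

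*Local averages.* Let $0\le\chi\le1$ be a smooth bump at scale $s$, equal to one within distance $s$ of $z$ and zero beyond $2s$. Solve $\operatorname{div}(\rho\nabla g)=(\chi-\rho(\chi))\rho$ with Neumann conditions and $\rho(g)=0$. Then $\|g\|_{C^{d+2}}\le Cs^{-d-1}$. Equation (11) with $B=(q-u)\rho\nabla g$ gives
$$\int(u-q)(\chi-\rho(\chi))\,d\rho=\int\nabla_xQ(x,Tx)\cdot\nabla g\,d\rho+\sum_{j<k}\int_{\Omega_{jk}}[q-u]\,\rho\,\nabla g\cdot\mathbf n_{jk}.$$
We have $\nabla_xQ=A(x)(y-x)+O(|y-x|^2)$ for a smooth matrix $A$. By (8), the first term on the right is $O(s^{-d-1}(\kappa+W^2))$.

On $\Omega_{jk}$, the quotient $(g(y_k)-g(y_j))/|y_k-y_j|$ differs from $\nabla g(x)\cdot\mathbf n_{jk}$ by at most $C\eta\|g\|_{C^2}$. By (10) with $\dot v_j=g(y_j)$, and by (12), the second term is $O(s^{-d-1}\eta W)$. Since $\rho(|q|)\le CW^2\le C\eta W$,
$$|\rho(u\chi)|\le Cs^{-d-1}(\eta W+\kappa).$$

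Finally,
$$\rho(\chi u^2)=\min_b\rho(\chi(u-b)^2)+\rho(u\chi)^2/\rho(\chi),\qquad\rho(\chi)\ge cs^d.$$
Sum over a maximal $s$-separated set of centers. There are $O(s^{-d})$ bumps, with bounded overlap and sum at least one. Equations (12) and (13) now give the second bound. ∎

### A.4 Proof of Proposition 6

By Lemma 5, $D$ has law $\mathrm{Dir}$ and is independent of $Y$. Represent it as $D_j=|U_j|^2/|U|^2$, with independent standard Gaussian $U_j\in\mathbb R^2$. If $\Phi(D)$ has centered gradient $u$, its gradient in $U$ has norm $2\|u\|_{L^2(\rho)}/|U|$. Also, $|U|$ is independent of $D$. The Gaussian inequality $\|\Phi-\mathbb E\Phi\|_p\le C_p\|\nabla\Phi\|_p$ (Pisier, 1986) therefore yields
$$\|\Phi-\mathbb E[\Phi\mid Y]\|_p\le C_pn^{-1/2}\big\|\|u\|_{L^2(\rho)}\big\|_p.\tag{14}$$

Lemma A.1 gives $W-\mathbb E[W\mid Y]\prec n^{-1/2}$. Since $\mathbb E[W^2\mid Y]=\mathbb E[W_2^2(\mu_X,\mu_Y)\mid Y]$, equation (7) proves the bound on $W$.

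Given $D$, the difference $\nu_D-\rho'=\sum_jD_j(\delta_{Y_j}-\rho')$ is a sum of independent centered vectors in the Hilbert space $H^d(\Omega)^*$. Their norms are at most $CD_j$, and $\sum_jD_j^2\prec1/n$. The Marcinkiewicz–Zygmund inequality proves the bound on $\kappa$.

Suppose that $f$ is bounded and $\Gamma(f^2)\prec a^2$, with $a\ge n^{-1/2}$. Apply (5) to $\pm cf/(a\sqrt n)$ and use Markov's inequality to get
$$(\gamma-\Gamma)(f)\prec an^{-1/2}.\tag{15}$$
If $f$ vanishes on the diagonal, then $\Gamma(f^2)\le CW^2$, which proves the claim about $f$.

For quadratic $Q$, (7) gives $|b_Q|\le C\ell^2$. Put $a=\ell+h$ in general and $a=\ell n^{-c_0}$ when $h\le n^{-2/5}$. In both cases
$$\|u\|_{L^2(\rho)}\prec a,\qquad\Gamma(Q^2)\le C\eta^2W^2\prec a^2.$$
The general case is immediate from Lemma A.1. In the other case, put $c'=1/(d(d+2))\le1/15$. Then $\eta\le n^{-c'}$ w.o.p. and $\eta W+\kappa\prec\ell n^{-c'}$, so the choice $s=n^{-c_0}$ in Lemma A.1 suffices.

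By (14) and (15), both $\Gamma(Q)$ and $\gamma(Q)$ are within $O_\prec(an^{-1/2})$ of $\mathbb E[\gamma(Q)\mid Y]$. Exchanging the samples gives the same bound for $\gamma(Q)-\mathbb E[\gamma(Q)\mid X]$. The conditional expectation of this last difference given $Y$ is $\mathbb E[\gamma(Q)\mid Y]-\mathbb E\gamma(Q)$. Hence both statistics are within $O_\prec(an^{-1/2})$ of $\mathbb E\gamma(Q)$.

To compare means, let $Y$ have density $\rho^s=(1-s)\rho+s\rho'$. Then
$$\frac d{ds}\mathbb E\gamma(Q)=\operatorname{Cov}\Big(\gamma(Q),\sum_j\frac{\rho'-\rho}{\rho^s}(Y_j)\Big).$$
The sum has standard deviation at most $Ch\sqrt n$. Thus $|\mathbb E\gamma(Q)-b_Q|\le C_\alpha n^\alpha ha$, which completes the proof. ∎

### A.5 Localizing the angle

Write $F_\pi(\theta)=a_\pi-\operatorname{Re}(e^{i\theta}z_\pi)$. The number $z_\pi$ depends only on positions and is almost surely not real. For $\pi\neq\pi'$, the difference $a_\pi-a_{\pi'}$ is a nonconstant polynomial in the molecular coordinates. The minima $a_\pi-|z_\pi|$ are therefore almost surely distinct. This gives uniqueness and antisymmetry of $\hat\theta$.

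Since $|F_\pi''|\le C$, the function $F-C\theta^2/2$ is concave. At a stationary $\theta_1$, it follows that
$$F'(\theta)\le C(\theta-\theta_1)\quad(\theta>\theta_1),\qquad F'(\theta)\ge-C(\theta_1-\theta)\quad(\theta<\theta_1),\tag{16}$$
wherever $F'$ exists.

**Lemma A.2.** *Let $X,Y$ be independent samples from $\rho_t,\rho_{t'}$, and put $h=|t-t'|$. Define $\theta_0,r_*$ as in Theorem 2. There are $h_*,\theta_*>0$ such that, for $h\le h_*$, we have $|\hat\theta|\le\theta_*$ w.o.p. and*
$$r_*\le Ch^2+O_\prec(h\ell+\varepsilon).$$
*If $h=0$, then for each $\theta\in\mathcal I$, w.o.p.,*
$$|L(\theta)-I(\theta-\theta_0)|+|F'(\theta)-L(\theta)-Z(\theta)|\le\varepsilon':=\varepsilon n^{-c_0/2}.\tag{17}$$

*Proof.* First, $b_{Q_\psi}=0$. Indeed, $\xi(x)\cdot(y-x)=J(x-m)\cdot(y-m)$ and $f_1$ are antisymmetric, so their matching averages have mean zero when the laws agree. Also $\mathbb E\gamma(f_2)=\mathbb E\Gamma(f_2)=0$.

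Put $\zeta=h+|\theta|$. The density of $R_\theta Y_j$ is within $C\zeta$ of $\rho$. Taylor expansion and Proposition 1 give
$$L(\theta)=I(\theta-\theta_0)+O(\zeta^2)+O_\prec(\zeta n^{-1/2}).$$
The last term of (6) is $O_\prec(n^{-1}+\zeta n^{-1/2})$. For $h=0$ and $\theta\in\mathcal I$, these errors are $O_\prec(n^{-1+c_0/2})$. Proposition 6 also gives $\gamma_\theta(Q_\psi)\prec\varepsilon n^{-3c_0/4}$. Since $n^{-1}\le\varepsilon n^{-1/6}$, this proves (17).

In general, Proposition 6 gives $Z\prec(\ell+\zeta)n^{-1/2}$. It gives $\gamma_\theta(Q_\psi)\prec\varepsilon+\zeta\ell$ when $\zeta\le\ell$. When $\zeta>\ell$, (7) gives $|\gamma_\theta(Q_\psi)|\le C\zeta^2$ w.o.p. Hence
$$F'(\theta)=I(\theta-\theta_0)+O(\zeta^2)+O_\prec(\zeta\ell+\varepsilon).$$
This holds simultaneously on a grid of mesh $1/n$. Apply (16) at the grid points on either side of a stationary $\theta$. For any $\alpha\in(0,1/d)$, w.o.p. every stationary angle in $[-\theta_*,\theta_*]$ satisfies
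$$I|\theta-\theta_0|\le C\zeta^2+n^\alpha(\zeta\ell+\varepsilon).$$
Also $|\theta_0|\le Ch+n^{\alpha-1/2}$ w.o.p. For small $h_*,\theta_*$, absorption gives $\zeta\le C(h+n^{\alpha-1/2})$. Substituting back proves the bound on $r_*$.

By (7), w.o.p. $\sqrt{2F(\theta)}$ is uniformly within $C(\ell+h)$ of $\min_bW_2(\rho_t,(R_\theta\cdot+b)_\#\rho_t)$, where $b$ ranges over spatial translations. This function is continuous in $(t,\theta)$ and vanishes only at $\theta=0$ modulo $2\pi$. After decreasing $h_*$, compactness gives $|\hat\theta|\le\theta_*$ w.o.p. ∎

### A.6 Proof of Proposition 7

*Nondegeneracy.* Proposition 6 shows that $\Sigma_n$ is bounded. Choose $c_1>0$, uniformly in $t$, with $\rho\{|w|\ge c_1\}\ge3c_1$. When $W\le C_0\ell$, there is a constant $M$ with $\rho\{|Tx-x|>M\ell\}\le c_1$.

Consider the points $x$ satisfying
$$|w(x)|\ge c_1,\qquad|y_j-x|\le M\ell,\qquad|f_2(x,y_j)|\le\delta\ell.$$
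If there are any, then $|w(y_j)|\ge c_1/2$, and they satisfy $|w(y_j)\cdot(y_j-x)|\le2\delta\ell$ for large $n$. They thus lie in a thin slab of a ball, of volume at most $C\delta\ell^d$. The union over $j$ has mass at most $C\delta$. For small $\delta$, it follows that $|f_2(x,Tx)|>\delta\ell$ on a set of mass at least $c_1$. Taking expectations gives $(\Sigma_n)_{22}\ge c$.

*Tilting.* Fix $s$ and $\theta\in\mathcal I$. Put $f=s_1f_1+s_2f_2$ and $\omega=1/(n\varepsilon)$, so that
$$\omega\le n^{-1/6},\qquad n\omega^2\ell^2=1,\qquad\omega\ell^2=\varepsilon.$$
Let $\lambda=\Gamma(e^{\omega f})$ and $\mathsf M=e^{n\omega\gamma(f)}\lambda^{-n}$. By Lemma 5, $\tilde{\mathbb P}=\mathsf M\,\mathbb P$ is a probability measure. Under it, $Y$ keeps its law and $\tilde D=D^{\omega f}(\hat v)$ is an independent $\mathrm{Dir}$ vector.

We first check that exceptional events remain negligible. Jensen's inequality on each cell gives
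$$\sum_j\Big(\sqrt{\tilde D_j}-\sqrt{D_j}\Big)^2\le\Gamma\big((e^{\omega f}/\lambda-1)^2\big)\le C_s\omega^2W(D)^2.$$
By Lemma A.1, $W(D)\le2W(\tilde D)$ for large $n$. Proposition 6, applied to the law of $(Y,\tilde D)$, shows that $G_\theta$ holds w.o.p. under $\tilde{\mathbb P}$. The constant $C_0$ can be chosen independently of $s$.

Jensen's inequality also gives $\mathsf M\le e^{s\cdot\Delta/\varepsilon}$, and (5) gives $\mathbb E[e^{2s\cdot\Delta/\varepsilon};G_\theta]\le C_s$. By Cauchy–Schwarz, we may restrict to any event that holds w.o.p. under $\mathbb P$. This applies both under $\tilde{\mathbb P}$ and in the integrals to be estimated.

*The normalization.* Expanding the logarithm,
$$n\log\lambda=n\omega\Gamma(f)+\tfrac12\ell^{-2}\big(\Gamma(f^2)-\Gamma(f)^2\big)+O(\omega\ell^{-2}\Gamma(f^2)).$$
Proposition 6 gives $\Gamma(f^2)=\ell^2(s^\top\Sigma_ns+o(1))$ and $|\Gamma(f)|\le C_s\kappa=o(\ell)$ w.o.p. Therefore, w.o.p.,
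$$e^{s\cdot\Delta/\varepsilon}=\mathsf M\exp\{s^\top\Sigma_ns/2+o(1)\}.\tag{18}$$

*Expressing $\Lambda$ through $\tilde D$.* Put $B=s_1\nabla\psi+s_2w$, which equals $\nabla_yf$ on the diagonal. A Neumann series solves
$$a+\omega\mathcal N(aB)=\psi,$$
with $\rho(a)=0$ and $a-\psi=O(\omega)$ in every fixed $C^k$. We can write
$$a(y)e^{\omega f(x,y)}=a(y)+\omega a(x)B(x)\cdot(y-x)+\omega Q'(x,y),$$
where $Q'$ is quadratic with derivatives bounded in $n$. Integrate against $\Gamma$ and use (8). With $Q''=Q'+Q_{\mathcal N(aB)}$, this gives
$$\lambda\,\nu_{\tilde D}(a)=\nu_D\big(a+\omega\mathcal N(aB)\big)+\omega\Gamma(Q'')=\Lambda+\omega\Gamma(Q'').$$
The number $b_n=b_{Q''}/\ell^2$ is bounded, deterministic and independent of $\theta$. By Proposition 6, w.o.p.,
$$\lambda\,\nu_{\tilde D}(a)/\varepsilon=\Lambda/\varepsilon+b_n+o(1),\qquad\lambda=1+O(\omega).\tag{19}$$

*Integrating over the angle.* Under $\tilde{\mathbb P}$, the variable $\nu_{\tilde D}(a)$ has the law of $S(\theta)=\sum_jD'_ja(R_\theta Y_j)$. Here $D'$ is one $\mathrm{Dir}$ vector, independent of $Y$ and common to all $\theta$. The bound on $\kappa$ and Proposition 1 show that $S(0)\prec n^{-1/2}$, and that w.o.p. $S'=I+o(1)$ throughout $\mathcal I$. Changing variables from $\theta$ to $S$, we get
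$$\frac I\varepsilon\int_{\mathcal I}\mathbb P\{S(\theta)/\varepsilon\in A'\}\,d\theta\le(1+o(1))|A'|+o(1)$$
for all intervals $A'$. Equality holds up to $o(1)$ when $A'$ stays in a bounded set. Combining this with (18) and (19) proves both claims, since the shift $b_n$ preserves lengths. ∎

### A.7 Proof of Theorem 2

By Lemma A.2, w.o.p. the angles $\theta_0$, $\hat\theta$ and all stationary angles in $[-\theta_*,\theta_*]$ lie in $\frac14\mathcal I$. Call $\theta\in\mathcal I$ *good* if $G_\theta$ and (17) hold. By Fubini's theorem, the remaining angles have expected measure $O(n^{-p})$ for every $p$. Proposition 7 with $s=(\pm1,\pm1)$ gives
$$\Pi_n\{|x|\le M,\ |z|\ge k\}\le CMe^{-k}\qquad(M\ge1,\ k\ge0).\tag{20}$$

*Upper bound.* Let $\theta_0+a\in\frac14\mathcal I$ be stationary, with $a\ge\varepsilon$. By (16), $F'\le Ia/4$ on $(\theta_0+a,\theta_0+(1+c)a)$ for a small constant $c$. At good angles in this interval, (17) gives $Z\le-Ia/2$ and $|L|\le3Ia$. Hence $|\Delta|\ge Ia/2$ and $|\Lambda|\le7|\Delta|$ there. Negative deviations are symmetric.

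Integrating $|\Delta|^{p-1}$ over this interval and taking expectations,
$$\mathbb Er_*^p\le C_p\varepsilon^p\Big(1+\int|z|^{p-1}1_{\{|x|\le7|z|\}}d\Pi_n\Big)\le C_p\varepsilon^p\sum_{k\ge1}k^pe^{-k}.$$
This proves part 3 and the upper bound in part 1.

*Lower bound.* Fix $\delta\in(0,1)$ and suppose that $|r|\le\delta\varepsilon$. On $U=[\hat\theta,\hat\theta+\delta\varepsilon]$, equation (16) gives $F'\le C\delta\varepsilon$, while minimality gives $\int_UF'\ge0$. Hence $\int_U|F'|\le2C\delta^2\varepsilon^2$, and $|F'|\le4C\delta\varepsilon$ on at least half of $U$. At good angles in that half, both $|L|$ and $|Z|$ are at most $C\delta\varepsilon$. It follows that
$$\delta\,\mathbb P\{|r|\le\delta\varepsilon\}\le C\,\Pi_n\{|x+z_1|\le C\delta,\ |z_2|\le C\delta\}+o(1).\tag{21}$$

Take any sequence of times $t$ and a subsequence along which $\Sigma_n\to\Sigma$. By Proposition 7 and the continuity theorem for Laplace transforms, $\Pi_n$ converges vaguely to $\mathrm{Leb}\otimes N(0,\Sigma)$. By (20), the part of the set in (21) with $|x|>M$ has mass tending to zero as $M\to\infty$, uniformly in $n$. The part with $|x|\le M$ is compact.

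Since $\Sigma_{22}\ge c$, the whole set has limiting measure at most $C\delta^2$. Thus
$$\limsup_n\ \sup_t\ \mathbb P\{|r|\le\delta\varepsilon\}\le C\delta.$$
A small fixed $\delta$ proves the lower bound.

*Conditional means.* Move each $X_i$ for time $a$ along the flow of $w$, and let $F(a,\theta)$ be the resulting objective. The moved sample has the same law as $X$, so (17) applies to it. Its value of $\theta_0$ differs from the original one by $O(|a|)$.

Differentiating (3) and using $\rho(w)=0$ gives $\partial_aF=-Z+O_\prec(n^{-1+c_0/4})$ on $\mathcal I$. The term $Z$ therefore cancels in $\partial_aF+\partial_\theta F$. For each $|a|\le\varepsilon'$ and $\theta\in\frac12\mathcal I$, w.o.p.,
$$\frac d{da}F(a,\theta+a)=I(\theta-\theta_0)+O(\varepsilon').$$
The function $F$ is uniformly Lipschitz, and w.o.p. the exceptional values of $a$ have measure at most $n^{-3}$. Integrating to $a=\pm\varepsilon'$ gives
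$$F(a,\theta+a)=F(0,\theta)+aI(\theta-\theta_0)+O(\varepsilon'^2).$$
A grid of mesh $n^{-3}$ makes this simultaneous in $\theta$. Evaluating at $\hat\theta$, w.o.p.,
$$\min_\theta F(a,\theta)-\min_\theta F(0,\theta)\le aIr+C\varepsilon'^2.$$
The left side has conditional mean exactly zero given $Y$. Using both signs of $a$ gives $\|\mathbb E[r\mid Y]\|_2\le C\varepsilon'$. Exchanging $X$ and $Y$ changes the sign of $r$. This proves part 2 and also shows that $\mathbb Er=0$. ∎

### A.8 Proof of Theorem 3 and Corollary 4

*The linear part.* Put $\mu_j=\mu_{X^j}$ and $\beta_j=\beta_{t_j}$, and write $\hat\theta(X^{j-1},X^j)=(\mu_{j-1}-\mu_j)(\beta_{j-1})+r_j$. Summation by parts gives
$$e_k=\mu_0(\beta_0)-\mu_k(\beta_k)+\Big\{\sum_{j\le k}\mu_j(\beta_j-\beta_{j-1})-\Theta(t_k)\Big\}+\sum_{j\le k}r_j.\tag{22}$$
Since $\rho_t(\beta_t)=0$, equation (2) reads $\dot\Theta=\rho_t(\partial_t\beta_t)$. The expression in braces thus has mean $O(1/K)$. Its summands are independent, with variances $O(1/(nK^2))$. Hoeffding's inequality for $\mu_k(\beta_k)$ and Doob's inequality give
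$$\Big\|\max_k\Big|e_k-\sum_{j\le k}r_j\Big|\Big\|_2\le C\big(K^{-1}+\sqrt{\log(2K)/n}\big).\tag{23}$$
This is $O(K^{-1}+\ell+\sqrt K\varepsilon)$ in general and $o(\sqrt K\varepsilon)$ when $K\ge n$.

*Few sections.* Part 1 is trivial for $K<1/h_*$. For $1/h_*\le K\le\sqrt n$, Lemma A.2 gives
$$\sum_j\|r_j\|_2\le C/K+C_\alpha n^\alpha(\ell+K\varepsilon).$$
Since $K\varepsilon\le\ell$, part 1 holds in this range.

*Many sections.* Let $K\ge\sqrt n$. Write $\mathbb E_0$ for expectation when both $X^{j-1}$ and $X^j$ come from $\rho_{t_{j-1}}$. The likelihood ratio $\mathcal L$ of the true law depends only on $X^j$, and
$$\mathbb E_0(\mathcal L-1)^2\le(1+CK^{-2})^n-1\le Cn/K^2.$$
Put $\bar r_j=\mathbb E[r_j\mid X^{j-1}]$. Then
$$\mathbb Er_j=\mathbb E_0\big[\mathbb E_0[r_j\mid X^j](\mathcal L-1)\big],\qquad\bar r_j=\mathbb E_0[r_j\mid X^{j-1}]+\mathbb E_0[r_j(\mathcal L-1)\mid X^{j-1}].$$
Theorem 2 and Cauchy–Schwarz yield
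$$|\mathbb Er_j|\le C\varepsilon'\frac{\sqrt n}K,\quad\|\bar r_j\|_2\le C\Big(\varepsilon'+\varepsilon\frac{\sqrt n}K\Big),\quad\|r_j\|_4\le C\varepsilon,\quad|\mathbb Er_j^2-\sigma_n^2(t_{j-1})|\le C\varepsilon^2\frac{\sqrt n}K.$$
The $\bar r_j$ are independent, so
$$\Big\|\max_k\Big|\sum_{j\le k}\bar r_j\Big|\Big\|_2\le C\sqrt n\,\varepsilon'+C\sqrt K\big(\varepsilon'+\varepsilon\sqrt n/K\big).\tag{24}$$
The variables $N_j=r_j-\bar r_j$ are martingale differences with $\|N_j\|_4\le C\varepsilon$. Doob's inequality, (23) and (24) complete part 1.

*The Brownian limit.* For $K\ge n$, the bounds (23) and (24) are $o(\sqrt{V_K})$. Also $\mathbb EN_j^2=\sigma_n^2(t_{j-1})+o(\varepsilon^2)$ uniformly in $j$. The $N_j$ are 1-dependent, so $\operatorname{Var}(\sum_{j\le k}N_j^2)\le CK\varepsilon^4$. Hence
$$\max_k\Big\|\sum_{j\le k}N_j^2-V_k\Big\|_2=o(V_K),\qquad V_K^{-2}\sum_j\mathbb EN_j^4\le C/K.$$
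The quadratic variation thus follows the clock $V_k$, and the largest normalized increment tends to zero in $L^2$. The martingale invariance principle (McLeish, 1974) proves part 2.

*Loss of orientation.* Suppose $K\varepsilon^2\to\infty$. Fix $M>0$ and put $k=K-\lceil M\varepsilon^{-2}\rceil$. By (22),
$$e_K=\sum_{j<k}r_j+\sum_{j>k}r_j+o_{\mathbb P}(1).$$
The two sums are independent. The preceding estimates, applied to the last block, show that every subsequential limit of the second sum is Gaussian with variance at least $cM$. For each nonzero integer $q$, we get
$$\limsup|\mathbb Ee^{iqe_K}|\le e^{-cMq^2/2}.$$
Letting $M\to\infty$ proves part 3.

If $K\to\infty$ and $K\varepsilon^2\to0$, part 1 gives consistency. If $K\varepsilon^2\not\to0$, pass to a subsequence on which it has a limit in $(0,\infty]$. Part 2 or part 3 then rules out consistency.

*Closure errors.* For three samples of one density $\rho_t$, the linear terms cancel around the triangle. The three remainders are centered. Any two are conditionally independent given their shared sample, so Theorem 2 bounds their covariance by $o(\varepsilon^2)$. Their sum has second moment $3\sigma_n^2(t)+o(\varepsilon^2)$ and $L^p$ norm at most $C_p\varepsilon$. Reduction modulo $2\pi$ changes its second moment by $O(\varepsilon^4)$.

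For $K\ge n$, the likelihood comparison above transfers these estimates to consecutive sections. Thus $\mathbb EH_k^2=3\sigma_n^2(t_k)+o(\varepsilon^2)$ and $\mathbb EH_k^4\le C\varepsilon^4$. The $H_k$ are 2-dependent, so Chebyshev's inequality gives $\hat V/V_K\to1$ in probability. Part 2 and Slutsky's lemma complete the proof of Corollary 4. ∎
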